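# A Square-Root Barrier for Choosing Which Output Weights to Round in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the maximum output error caused by a given weight rounding in a ReLU network is known to be NP-hard. We ask how well the rounding can be *chosen* once this obstacle is removed, that is, in polynomial time with an NP oracle such as an exact verifier. We determine the optimal exponent when the choice concerns the $N$ weights of the output layer and the $L_1$ error is maximized over the unit cube. At any depth, the oracle suffices to find a rounding whose error is within a factor of $\sqrt{2N}$ of the optimum. Our main result is that the factor $N^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard to achieve for every fixed $\varepsilon\in(0,\frac12)$. Thus the exponent cannot be improved unless the polynomial hierarchy collapses. This holds for two layers with hidden weights of polynomial bit length. For selecting which weights to round, it also holds for three layers with weights of logarithmic bit length. The reductions are deterministic and do not use the PCP theorem. The two-layer construction also yields an unconditional lower bound for the AppMax method of error estimation on a fixed sample.

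**Keywords:** Deep neural networks · Weight rounding · Maximum error · Polynomial hierarchy · Hardness of approximation.

## 1 Introduction

Trained neural networks (NNs) are routinely compressed to save memory and energy. A common technique is to round their weights, which involves many choices. Some weights may be left at full precision, and each of the others may be rounded up or down. These choices are usually optimized on a data sample [15], which says little about the error on other inputs.

Šíma and Vidnerová [19] studied the maximum error of a *given* rounding over the whole input domain. They proved that computing it is NP-hard for two layers. They also proposed the AppMax method, which estimates it by linear programming on polytopes around data points, and later adapted the method to cross-entropy [20]. Their intended application is the comparison of approximation strategies. As a principal challenge, they name the identification of weights that can be rounded with an explicitly bounded error.

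In this paper, we show how far this program can be taken by improving error evaluation. We grant an algorithm an NP oracle, so that it can compute maximum errors exactly and solve any mixed-integer linear program of polynomial size. The task is to choose which of the $N$ output weights to round, or in which direction to round them (Section 2). We first observe that a classical argument from experimental design solves both tasks within a factor of $\sqrt{2N}$ (Section 3).

We then prove that the exponent $1/2$ is optimal unless the polynomial hierarchy collapses. For every fixed $\varepsilon\in(0,\frac12)$, it is $\Sigma_2^p$-hard to distinguish the following two situations:

- A $(1-\varepsilon)$-fraction of the output weights can be rounded with error at most $M$.
- Rounding *any nonempty set* of them causes an error above $N^{1/2-\varepsilon}M$.

We prove this first for three layers with $O(\log N)$-bit weights (Section 4). There we also show that the upper bound does not extend to choices in the hidden layers of deep NNs.

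Our main theorem gives the same gap for two layers, using hidden weights of polynomial bit length (Section 5). This case is harder because the error is an absolute value, and there is no further layer to suppress inputs that encode nothing meaningful. The theorem extends to rounding directions and to the pruning of neurons. Its proof also shows, without any complexity assumption, that there are NNs for which AppMax underestimates the error of some rounding by a factor of $N^{1/2-\varepsilon}$ on every fixed sample of fewer than $2^{N^\gamma}$ points, where $\gamma>0$ depends on $\varepsilon$.

Much related work concerns the verification of a fixed network, including parameterized hardness [7], complexity under quantized arithmetic [2], and practical error bounds [3]. For the choice of a rounding, Sao et al. [16] proved that achieving zero error in a matrix product is weakly NP-complete. NP-hardness, however, places no limit on algorithms that may call an exact solver. At the second level of the hierarchy, Adolfi et al. [1] studied circuit discovery in NNs. Myrisiotis [14] proved $\Sigma_2^p$-completeness of uniform approximation by a network assembled from a given multiset of parameters. Hardness of approximation at this level was developed by Umans [22]. A ratio at which a problem drops to a lower level of the hierarchy is known for the VC dimension [13]. To our knowledge, no such threshold was known for weight rounding or pruning.

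## 2 A Formal Model of Choosing a Weight Rounding

We use the feedforward model of [19], with rational weights and inputs $x$ from the unit cube. A hidden neuron applies $R(\xi)=\max(0,\xi)$ to its *excitation* $\xi$, which is an affine function of the states of its predecessors. Output neurons $j\in Y$ have no successors. The input layer is not counted, so a two-layer NN has one hidden layer.

The *output weights* are the weights $w_{ji}$ of connections leading to output neurons, including any biases. Their number is denoted by $N$. Adding deviations $\delta=(\delta_{ji})\in\mathbb R^N$ to them leaves the states $\varphi_i(x)$ of all non-output neurons unchanged. The error of [19], which is the $L_1$ change of the output excitations, is therefore

$$E_\delta(x)=\sum_{j\in Y}\Big|\sum_i\delta_{ji}\varphi_i(x)\Big|. \tag{1}$$

We denote its maximum over the cube by $E^*(\delta)$ and its maximum over a finite sample $T$ by $E_T(\delta)$. AppMax maximizes (1) over one polytope for each $x\in T$. On this polytope, the excitations that are negative at $x$ remain nonpositive, and the others remain nonnegative.

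We consider two problems of minimizing $E^*$.

- In the *weight selection* problem (WS), we are given an NN, a rounded value for each output weight, and a number $\kappa\le N$. At least $\kappa$ output weights must be replaced by their rounded values.
- In the *rounding direction* problem (RD), every output weight $w$ must be replaced by $\lfloor w\rfloor$ or $\lceil w\rceil$.

Without an oracle, RD admits no finite approximation ratio in polynomial time unless $\mathrm P=\mathrm{NP}$. Indeed, for neurons $R(c_ix)$ with output weights $1/2$, achieving zero error is the Partition problem (cf. [16]).

We use the following standard fact [17, Ch. 10].

**Fact 1.** *A solvable rational system of linear equations and strict or nonstrict inequalities has a solution whose bit length is bounded by a fixed polynomial in the size of the system. The same holds for every vertex of a rational polytope.*

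If the signs of all hidden excitations are fixed, the states are affine in $x$. Their coefficients, the shortcut weights of [19], have polynomial bit length. The function (1) is convex on each of the resulting polytopes. Hence $E^*(\delta)$ is always attained in the finite set $X_0$ of rational inputs of a suitable polynomial bit length, which does not depend on $\delta$. In particular, the decision versions of WS and RD belong to $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$.

## 3 An Upper Bound with an NP Oracle

The existence of a small sample that controls an $N$-dimensional function space within a factor of $O(\sqrt N)$ is known [10, 11]. We use the determinant-exchange argument of optimal design (see [12]), which an NP oracle can carry out.

**Theorem 1.** *For an NN of any depth, a polynomial-time algorithm with an NP oracle finds a sample $T$ of at most $2N$ inputs such that*

$$E_T(\delta)\le E^*(\delta)\le\sqrt{2N}\,E_T(\delta)\quad\text{for all }\delta\in\mathbb R^N. \tag{2}$$

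*Consequently, WS and RD can be solved within a factor of $\sqrt{2N}$ in polynomial time with an NP oracle.*

*Proof.* By binary search and prefix search, the oracle lets us optimize any polynomial-time computable rational function over strings of polynomial length.

For $x\in X_0$ and $s\in\{-1,1\}^Y$, define the vector $a(x,s)=(s_j\varphi_i(x))_{ji}\in\mathbb R^N$. Then $E_\delta(x)=\max_s|a(x,s)\cdot\delta|$. Let $K\le N$ be the dimension of the span of these vectors, the case $K=0$ being trivial. We find a basis of the span greedily with the oracle and write all the vectors in this basis. The functional $a\mapsto a\cdot\delta$ then becomes the inner product with some $u\in\mathbb R^K$.

Choose vectors $a_1,\dots,a_{2K-1}$ from our family, with repetitions allowed, that maximize the determinant of $G=\sum_i a_ia_i^\top$. This determinant is positive. Let $T$ consist of the corresponding inputs.

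Take any vector $a_0$ of the family and put $G'=G+a_0a_0^\top$. The $2K$ numbers $a_i^\top(G')^{-1}a_i$ sum to $K$, so one of them is at most $1/2$. For this index $i$, maximality gives

$$\det G\ge\det(G'-a_ia_i^\top)\ge\tfrac12\det G'=\tfrac12\big(1+a_0^\top G^{-1}a_0\big)\det G.$$

Thus $a_0^\top G^{-1}a_0\le1$, and the Cauchy–Schwarz inequality yields

$$(a_0\cdot u)^2\le u^\top Gu=\sum_{i=1}^{2K-1}(a_i\cdot u)^2\le2N\,E_T(\delta)^2.$$

This proves (2). Finally, use the oracle to find an admissible rounding $\delta$ that minimizes $E_T$. Every admissible $\delta'$ satisfies $E^*(\delta)\le\sqrt{2N}E_T(\delta')\le\sqrt{2N}E^*(\delta')$. □

## 4 Improving the Exponent is $\Sigma_2^p$-hard

Fix $\varepsilon\in(0,\frac12)$. An instance of the *gap weight selection* problem ($\mathrm{GapWS}_\varepsilon$) consists of a bound $M>0$ and an NN with one output neuron and no output bias. All hidden weights and biases are integers. Each output weight is $3/4$ or $5/4$, and its rounded value is the nearest integer, $1$. The problem is to distinguish two cases:

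- **Yes:** some set of at least $(1-\varepsilon)N$ output weights can be rounded with maximum error at most $M$.
- **No:** rounding any nonempty set of output weights gives a maximum error above $N^{1/2-\varepsilon}M$.

We specify an output weight by a *sign* $\eta_i\in\{-1,1\}$, setting it to $1-\eta_i/4$. A selection $s\in\{0,1\}^N$ then causes the error $|f_s|/4$, where

$$f_s=\sum_{i=1}^N s_i\eta_i\varphi_i. \tag{3}$$

Throughout, $d=\lceil2/\varepsilon\rceil$. For every $a>1$, this choice ensures that

$$N\le a^{2d+2}\quad\text{implies}\quad N^{1/2-\varepsilon}\le a^{d-3}. \tag{4}$$

Deciding whether $\forall y\,\exists z\,\phi(y,z)$ is false for a 3-CNF formula $\phi$ is $\Sigma_2^p$-complete [21, 23]. We may assume that each clause contains three distinct variables. Write its literals as affine forms $l_1,l_2,l_3$. Replace the clause by the equation $l_1+l_2+l_3-z'-z''-1=0$, with two new existential Boolean variables.

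We obtain affine forms $e_1,\dots,e_r$ in $n\ge2r$ variables $v=(y,z)$, of which the first $k\ge1$ form $y$. Their constant terms are integers and their other coefficients lie in $\{-1,0,1\}$. A *solution* is a common zero in $\{0,1\}^n$. We call $y\in\{0,1\}^k$ *extendable* if it is the initial part of a solution. Deciding whether a nonextendable $y$ exists is thus $\Sigma_2^p$-hard. By adding unused variables, we assume that $n$ is sufficiently large in terms of $\varepsilon$.

A selection of weights will encode $y$ by standard polynomial fingerprints. For an integer $q>k$, choose a prime $Q\in(q,2q]$ and define linear forms over the reals by

$$h_t(v)=h_t(y)=\sum_{j=1}^k h_{tj}y_j,\qquad h_{tj}=(t^j\bmod Q)\in\{1,\dots,Q-1\},$$

for $t=1,\dots,q$. On the unit cube, their values lie between $0$ and $H=2kq$. A nonzero polynomial of degree at most $k$ has at most $k$ roots modulo $Q$, so

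$$|\{t: h_t(y)=h_t(y')\}|\le k\quad\text{for distinct }y,y'\in\{0,1\}^k. \tag{5}$$

Introduce *control bits* $\sigma_0,\sigma_1,\dots,\sigma_k$, further control bits $\sigma_{t,b}$ for $1\le t\le q$ and $0\le b\le H$, and $J$ padding control bits $\sigma'_i$. Let $A\sigma=0$ be the system

$$\sum_b\sigma_{t,b}-\sigma_0=0,\qquad \sum_b b\,\sigma_{t,b}-\sum_{j=1}^k h_{tj}\sigma_j=0,\qquad \sigma'_i-\sigma_0=0, \tag{6}$$

taken over all $t$ and $i$. We index its rows by $\rho$ and its columns by $\alpha$. For $y\in\{0,1\}^k$, define $\sigma(y)$ by setting $\sigma_0=\sigma'_i=1$, $\sigma_j=y_j$, and $\sigma_{t,b}=1$ iff $b=h_t(y)$.

**Lemma 1.** *The nonzero Boolean solutions of (6) are exactly the vectors $\sigma(y)$. The columns of $A$ are nonzero and pairwise nonproportional, and the nonzero entries of each column have a common sign.*

*Proof.* If $\sigma_0=0$, all the bits vanish because $h_{tj}>0$. If $\sigma_0=1$, the first equation selects one $b$ for each $t$, and the second forces $b=h_t(\sigma_1,\dots,\sigma_k)$.

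The claim about signs is visible in (6). The column of $\sigma_{t,b}$ has entries $(1,b)$ in the two rows belonging to $t$ and zeros elsewhere. The columns of $\sigma_1,\dots,\sigma_k$ all have the entry $-1$ in the second row belonging to $t=1$, and they are distinct by (5). All remaining pairs of columns have different supports. □

**Theorem 2.** *$\mathrm{GapWS}_\varepsilon$ is $\Sigma_2^p$-hard for three-layer NNs with weights of $O(\log N)$ bits.*

*Proof.* Let $q=n^d$. There will be one output weight for each control bit. Let $N_0=O(nq^2)$ be their number before padding, and put $J=\lceil N_0/\varepsilon\rceil$. Then $N=N_0+J\le n^{2d+2}$, and each $\sigma(y)$ selects at least $J\ge(1-\varepsilon)N$ weights.

The inputs are $v\in[0,1]^n$, a switch $\nu\in[0,1]$, and one input $u_\rho\in[0,1]$ for each row of $A$. Write $R_\nu(\xi)=R(\xi-2H\nu)$ and $|\xi|_\nu=R_\nu(\xi)+R_\nu(-\xi)$. Define

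$$P_{t,b}(v,\nu)=\sum_{j=1}^n\big(R_\nu(v_j)-R_\nu(2v_j-1)\big)+\sum_{i=1}^r|e_i(v)|_\nu+|h_t(v)-b|_\nu,$$

$$\psi_{t,b}(v,\nu)=R(1-8nH^2\nu)-H\,P_{t,b}(v,\nu).$$

These are integer combinations of first-layer neurons. Since $v_j\ge2v_j-1$, we have $P_{t,b}\ge0$ and $\psi_{t,b}\le1$. Both functions vanish for $\nu\ge1/2$.

Fix a Boolean vector $\bar v$ nearest to $v$. We claim that

$$\psi_{t,b}(v,\nu)>0\quad\text{implies that $\bar v$ is a solution with }h_t(\bar v)=b. \tag{7}$$

The function $P_{t,b}$ has at most $4n$ ReLU terms, so $P_{t,b}(v,\nu)\ge P_{t,b}(v,0)-8nH\nu$. Positivity of $\psi_{t,b}$ therefore gives

$$\|v-\bar v\|_1+\sum_i|e_i(v)|+|h_t(v)-b|=P_{t,b}(v,0)<1/H.$$

The coefficients of the variables in $e_i$ and $h_t$ are at most $H$ in absolute value. Hence the integers $e_i(\bar v)$ and $h_t(\bar v)-b$ have absolute value below $1$, which proves (7).

Put $\psi_\alpha=0$ for columns $\alpha$ not of the form $(t,b)$. The second layer consists of the neurons

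$$\varphi_\alpha=R\Big(\psi_\alpha+q\sum_\rho|A_{\rho\alpha}|\,U_\rho\Big),\qquad U_\rho=R(u_\rho+2\nu-2),$$

and $\eta_\alpha$ is the sign of column $\alpha$. All weights are polynomially bounded. Since $U_\rho=0$ for $\nu\le1/2$, a selection $\sigma$ gives

$$f_\sigma=\begin{cases}\sum_{t,b}\sigma_{t,b}R(\psi_{t,b})&\text{if }\nu\le1/2,\\[2pt] q\sum_\rho(A\sigma)_\rho U_\rho&\text{if }\nu\ge1/2.\end{cases}$$

If $(A\sigma)_\rho\ne0$, taking $\nu=1$ and the $\rho$th unit vector for $u$ gives $|f_\sigma|\ge q$. By Lemma 1, every other nonempty selection is some $\sigma(y)$. If $y$ extends to a solution $v$, then $f_{\sigma(y)}=q$ at this $v$ with $\nu=0$. If $y$ is nonextendable, then (7) and (5) give $|f_{\sigma(y)}|\le k\le n$ everywhere.

Set $M=n/4$. A nonextendable $y$ yields a Yes instance. If there is none, every nonempty selection has maximum error at least $q/4=n^{d-1}M$, which is a No instance by (4). □

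The restriction to output weights in Theorem 1 is necessary unless the polynomial hierarchy collapses.

**Proposition 1.** *For four-layer NNs, it is $\Sigma_2^p$-hard to decide whether the first-layer biases can be rounded up or down to integers with zero maximum error.*

*Proof.* Four layers suffice to compute

$$R\Big(1-2\sum_{j=1}^n\min(v_j,1-v_j)-2\sum_{i=1}^r|e_i(v)|-2\sum_{j=1}^k|R(v_j+\beta_j)-1|\Big)$$

as an output excitation, with each $\beta_j$ occurring once as a first-layer bias and all other parameters being integers. Initially let $\beta_j=1/2$. The function is then zero on the cube, because $\min(v_1,1-v_1)+|v_1-1/2|=1/2$. After rounding to $\beta_j=1-y_j$, it is positive somewhere iff $y$ is extendable, by the argument used for (7). □

## 5 The Lower Bound for Two Layers

The proof of Theorem 2 uses the second hidden layer to discard inputs that are far from solutions. With one hidden layer, three neurons can only check approximately whether the input lies on one hyperplane. We therefore construct a family of hyperplanes such that any real point lying on many of them reveals a Boolean solution. The family may be only slightly larger than the table of fingerprints $(t,b)$.

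Maximizing the number of hyperplanes through a point is known to be hard to approximate [5], but we also need to decode the point. We use the lifting of Sherali and Adams [18]. The principle that a lifted point either has high rank or yields genuine assignments appears in [9, 8].

Choose a prime $p$ with $n^{4d+9}<p\le2n^{4d+9}$, and from now on let $q=p^d$. List the polynomials of degree below $d$ over $\mathbb F_p$ as $\pi_1,\dots,\pi_q$. Define vectors $g_t\in\{0,\dots,p-1\}^n$ by

$$g_{tj}=\big(\pi_t(j)^{\,j}\bmod p\big),\qquad j=1,\dots,n.$$

The use of distinct degrees to evade subspaces is in the spirit of Dvir and Lovett [4].

**Lemma 2.** *A linear subspace of $\mathbb R^n$ of codimension $d$ contains $g_t$ for at most $n^d$ indices $t$.*

*Proof.* The integer vectors $g_t$ in the subspace have rank at most $n-d$, and reduction modulo $p$ does not increase the rank. So they are orthogonal to $d$ independent vectors of $\mathbb F_p^n$. By Gaussian elimination, we may assume that the last nonzero entries of these $d$ vectors equal $1$ and occupy distinct positions $j_1,\dots,j_d$.

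Since $p>n$, a polynomial $\pi$ of degree below $d$ is determined by the values $s_i=\pi(j_i)$, and each $\pi(j)$ is a linear form in $s=(s_1,\dots,s_d)$. The orthogonality conditions thus take the form

$$s_i^{\,j_i}=\text{a polynomial in $s$ of total degree below }j_i,\qquad i=1,\dots,d.$$

On their solution set in $\mathbb F_p^d$, any monomial divisible by some $s_i^{j_i}$ can be replaced by a polynomial of smaller total degree. The space of all $\mathbb F_p$-valued functions on this set is therefore spanned by $j_1\cdots j_d\le n^d$ monomials. Its dimension equals the number of solutions. □

Introduce a real variable $x_S$ for each $S\subseteq\{1,\dots,n\}$ with $1\le|S|\le d+1$, and two further variables $x',x''$. Together they form a vector $x\in\mathbb R^m$. Put $x_\emptyset=1$. For an affine form $e(v)=a_0+\sum_ja_jv_j$ and a set $S$ with $|S|\le d$, define the *lift*

$$e^S(x)=a_0x_S+\sum_{j=1}^n a_jx_{S\cup\{j\}}.$$

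A *test* is an integer triple $\tau=(t,b,c)$ with $1\le t\le q$, $0\le b\le H$, and $0\le c\le np$. It is a *$y$-test* if $b=h_t(y)$. Associate with $\tau$ the list $F_{\tau,1},\dots,F_{\tau,D}$ that starts with $x',x''$ and continues with all lifts of

$$e_1(v),\ \dots,\ e_r(v),\quad h_t(v)-b,\quad g_t\cdot v-c. \tag{8}$$

The test is *valid at $x$* if every form in its list vanishes at $x$. Both $D$ and $m+1$ are at most $n^{d+2}$.

We compress each list into one equation. Let $C$ be the largest absolute value of a coefficient or constant term in these lists. Put $\Delta=(m+2)!\,C^{m+1}$ and $B=2D\Delta^2$. Assign the consecutive powers $B,B^2,\dots$ to the tests, denoting the power assigned to $\tau$ by $\theta_\tau$. Define

$$\ell_\tau(x)=\sum_{s=1}^D\theta_\tau^{\,s}F_{\tau,s}(x). \tag{9}$$

For fixed $d$, these integer forms can be computed in polynomial time. The next proof uses the fact that bounded integer forms take values on few scales at any real point, an idea related to the decomposition of Frank and Tardos [6].

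**Lemma 3.** *For every $x\in\mathbb R^m$, at most $n^{4d+8}$ tests satisfy $\ell_\tau(x)=0$ without being valid at $x$.*

*Proof.* Sort all forms $F_{\tau,s}$ that are nonzero at $x$ by increasing absolute value at $x$. Mark each form that is linearly independent of its predecessors. At most $m+1$ forms are marked. Denote their absolute values at $x$ by $\mu_1\le\mu_2\le\cdots$.

Let $F$ be any form in the sorted sequence, and suppose that $i$ forms are marked up to and including its position. Then $F$ is a linear combination of these marked forms. By Cramer's rule, its coefficients in this combination are at most $(m+1)!\,C^{m+1}$ in absolute value. Hence

$$\mu_i\le|F(x)|\le\Delta\mu_i.$$

Suppose the sum (9) vanishes but has a nonzero term. Its two terms of largest absolute value are then nonzero, and the ratio of their absolute values lies in $[1,D]$. Consequently, there are $s\ne s'$ and $i,i'$ such that

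$$\Delta^{-1}\le\theta_\tau^{\,s-s'}\mu_i/\mu_{i'}\le D\Delta.$$

For different tests, the numbers $\theta_\tau^{s-s'}$ differ by a factor of at least $B>D\Delta^2$. Each quadruple $(s,s',i,i')$ therefore serves at most one test. There are at most $D^2(m+1)^2\le n^{4d+8}$ quadruples. □

**Lemma 4.**

*(a) If $y$ is extendable, there is an $x\in\{0,1\}^m$ at which $\ell_\tau$ vanishes for at least $q$ of the $y$-tests.*

*(b) For each $x\in\mathbb R^m$, there is at most one $y\in\{0,1\}^k$ such that $\ell_\tau(x)=0$ for more than $p$ of the $y$-tests. If such a $y$ exists, it is extendable.*

*Proof.* (a) Extend $y$ to a solution $v$. Set $x_S=\prod_{j\in S}v_j$ and $x'=x''=0$. Then $e^S(x)=x_Se(v)$ for every affine form $e$, so all $q$ tests $(t,h_t(y),g_t\cdot v)$ are valid.

(b) Since $n^{4d+8}+n^d\le p$, Lemma 3 reduces the claim to the following: at most one $y$ has more than $n^d$ valid $y$-tests, and such a $y$ is extendable. We may assume that some test is valid.

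For $|S|\le d$ with $x_S\ne0$, define

$$v^S=\big(x_{S\cup\{j\}}/x_S\big)_{j=1}^n\in\mathbb R^n.$$

Then $e^S(x)=x_Se(v^S)$. Thus the forms (8) of a valid test vanish at every such $v^S$. Taking $S=\emptyset$ shows that there is at most one valid test for each $t$.

Suppose first that some $v^S$ is Boolean. It is then a solution $(y',z)$, and every valid test has $b=h_t(y')$. By (5), each $y\ne y'$ has at most $k\le n^d$ valid $y$-tests, as required.

Suppose now that no $v^S$ is Boolean. Start with $S_0=\emptyset$. For $i=0,\dots,d-1$, choose a coordinate $j_{i+1}$ of $v^{S_i}$ whose value is outside $\{0,1\}$, and put $S_{i+1}=S_i\cup\{j_{i+1}\}$. This value is nonzero, so $x_{S_{i+1}}\ne0$ and the construction can continue.

Every $v^S$ equals $1$ on the coordinates in $S$. Hence $v^{S_i}-v^{S_d}$ vanishes at $j_1,\dots,j_i$ and is nonzero at $j_{i+1}$. These $d$ differences are therefore linearly independent. For a valid test, $g_t\cdot v^{S_i}=c$ for all $i=0,\dots,d$, so $g_t$ is orthogonal to all the differences. By Lemma 2, at most $n^d$ tests are valid in total. □

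It remains to realize the tests and the system (6) in a single hidden layer.

**Theorem 3.** *$\mathrm{GapWS}_\varepsilon$ is $\Sigma_2^p$-hard for two-layer NNs with hidden weights of polynomial bit length.*

*Proof.* Add a real variable $u_\rho$ for each row of $A$. For each column $\alpha$, put

$$\lambda_\alpha(x,u)=\sum_\rho A_{\rho\alpha}u_\rho-\begin{cases}2\sum_{c=0}^{np}\ell_{(t,b,c)}(x)&\text{if }\alpha=(t,b),\\0&\text{otherwise.}\end{cases}$$

For an integer $W$ specified below, the hidden layer contains a triple of neurons for each test and a pair for each control bit:

| Index | Neurons | Signs $\eta$ |
|---|---|---|
| test $\tau$ | $R(W\ell_\tau+1),\ R(W\ell_\tau-1),\ R(-2W\ell_\tau)$ | $+,+,-$ |
| control bit $\alpha$ | $R(W\lambda_\alpha),\ R(-W\lambda_\alpha)$ | $+,-$ |

Before padding, there are $N_0=O(n^2pq^2)$ neurons. With $J=\lceil N_0/\varepsilon\rceil$, we obtain $N=N_0+2J\le p^{2d+2}$. At least $(1-\varepsilon)N$ neurons belong to the padding.

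For $s\in\{-1,0,1\}^N$, let $\Phi_s$ be obtained from the function $f_s$ in (3) by deleting the shifts $\pm1$ in the table and setting $W=1$. Then

$$|f_s-W\Phi_s|\le N\quad\text{everywhere}. \tag{10}$$

By Fact 1, we can compute a positive integer $Z$ of polynomial bit length with two properties:

1. If $\Phi_s$ is not identically zero on the whole real space, then $|\Phi_s|\ge1/Z$ at some point with all coordinates in $[-Z,Z]$.
2. For every $x$, the forms $\ell_\tau$ with $|\ell_\tau(x)|<1/Z$ have a common real zero.

For the first property, fix the signs of the excitations at a point where $\Phi_s\ne0$, and add the appropriate strict inequality for $\Phi_s$. This system has a solution of polynomial bit length. For the second, affine forms without a common zero have a linear combination equal to the constant $1$. Its coefficients solve a linear system, so their absolute values can be taken to sum to at most $Z$.

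Set $W=Z(N+q)$. We map each network input from $[0,1]$ to $[-Z,Z]$ by $\xi\mapsto Z(2\xi-1)$. This keeps the hidden weights integral, and the whole construction takes polynomial time.

Consider a nonempty selection $s\in\{0,1\}^N$. If $\Phi_s\not\equiv0$, then (10) and the first property give $\max|f_s|\ge q$. We now determine the selections with $\Phi_s\equiv0$.

The hyperplanes $\ell_\tau=0$ and $\lambda_\alpha=0$ are pairwise distinct. Indeed, $\ell_\tau$ has coefficients $(\theta_\tau,\theta_\tau^2)$ on $(x',x'')$ and does not depend on $u$. The coefficients of $\lambda_\alpha$ on $u$ form a column of $A$, to which Lemma 1 applies.

Near a point that lies on just one of these hyperplanes, say $L=0$, the function $\Phi_s$ is an affine function plus $aR(L)-a'R(-L)$. It can vanish identically only if $a=a'$. For a pair, this forces its two selection bits to have a common value $\sigma_\alpha$. For a triple with bits $s_1,s_2,s_3$, it forces $s_1+s_2=2s_3$, so they have a common value $s_\tau$. It follows that

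$$\Phi_s=2\sum_{\tau=(t,b,c)}(s_\tau-\sigma_{t,b})\,\ell_\tau+\sum_\rho(A\sigma)_\rho u_\rho.$$

The coefficient of $x'$ is $2\sum_\tau(s_\tau-\sigma_{t,b})\theta_\tau$. Since the $\theta_\tau$ are distinct powers of $B\ge2$, it vanishes only if $s_\tau=\sigma_{t,b}$ for all tests. The coefficients of $u$ give $A\sigma=0$. By Lemma 1, $\sigma=\sigma(y)$ for some $y$.

Thus $s$ is the selection $s(y)$ consisting of the pairs prescribed by $\sigma(y)$ and the triples of all $y$-tests. It includes all the padding. Let $\Lambda(\xi)=R(1-|\xi|)$. The identities $R(\xi)-R(-\xi)=\xi$ and $R(\xi+1)+R(\xi-1)-R(-2\xi)=\Lambda(\xi)+2\xi$ show that, for every $y$,

$$f_{s(y)}(x,u)=\sum_{y\text{-tests }\tau}\Lambda\big(W\ell_\tau(x)\big). \tag{11}$$

If $y$ is extendable, Lemma 4(a) gives $\max f_{s(y)}\ge q$. Suppose that $y$ is nonextendable. At any $x$, the forms contributing to (11) satisfy $|\ell_\tau(x)|\le1/W<1/Z$, so they have a common zero. By Lemma 4(b), there are at most $p$ of them. Hence $0\le f_{s(y)}\le p$ everywhere.

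Set $M=p/4$. A nonextendable $y$ yields a Yes instance. If there is none, every nonempty selection has maximum error at least $q/4=p^{d-1}M$, which is a No instance by (4). □

**Corollary 1.** *Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle solves WS or RD within a factor of $N^{1/2-\varepsilon}$, even for two-layer NNs with one output. The same holds for deleting at least $\kappa$ hidden neurons from such an NN, with the remaining weights unchanged, so as to minimize the maximum error.*

*Proof.* For WS, run the algorithm with $\kappa=\lceil(1-\varepsilon)N\rceil$ and evaluate its answer with the oracle. This decides $\mathrm{GapWS}_\varepsilon$, so Theorem 3 gives $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. For deletion, replace the output weights $1-\eta_i/4$ by $-\eta_i/4$. Deleting a neuron then causes the same deviation as rounding its weight did.

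For RD, modify the network of Theorem 3 as follows. Double the excitations of the pair belonging to $\sigma_0$, and give both neurons the output weight $1/2$. Their rounding directions correspond to coefficients $s_i\in\{-1,1\}$ in (3). Give every other neuron the output weight $1+\eta_i\omega$, where $\omega\in(0,1)$ has polynomial bit length and satisfies $\omega\sum_i\varphi_i\le1$ on the input domain. Its possible deviations are $\eta_i(s_i-\omega)$ with $s_i\in\{0,1\}$.

The error now differs from $|f_s|$ by at most $1$. The analysis of $\Phi_s\equiv0$ is unchanged except that $\sigma_0\in\{-1,1\}$, and the first equation of (6) excludes $-1$. Thus the optimum is at most $p+1$ if a nonextendable $y$ exists, and at least $q-1$ otherwise. The ratio of these bounds exceeds $p^{d-3}\ge N^{1/2-\varepsilon}$. □

The same networks show that the exponent in (2) cannot be improved by using much larger samples together with their AppMax polytopes.

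**Corollary 2.** *For each $\varepsilon\in(0,\frac12)$, there are $\gamma>0$ and two-layer NNs with arbitrarily large $N$ that have the following property. For every sample $T$ of fewer than $2^{N^\gamma}$ inputs, some selection of at least $(1-\varepsilon)N$ output weights has a maximum error more than $N^{1/2-\varepsilon}$ times its AppMax estimate on $T$.*

*Proof.* Apply the construction of Theorem 3 with $k=n$ and $r=0$, so that every $y$ is extendable. Since $N$ is polynomial in $n$, we have $n\ge N^\gamma$ for some $\gamma>0$ depending only on $\varepsilon$.

For a sample point $(x,u)$, call $\tau$ *near* if $|W\ell_\tau(x)|\le1$. If $W\ell_\tau(x)>1$, the excitation $W\ell_\tau-1$ remains nonnegative on the AppMax polytope. If $W\ell_\tau(x)<-1$, the excitation $W\ell_\tau+1$ remains nonpositive there. Hence only near tests contribute to (11) on this polytope.

The forms of the near tests have a common zero. By Lemma 4(b), at most one $y$ has more than $p$ near $y$-tests. Since $|T|<2^n$, some $y$ has at most $p$ near $y$-tests at every sample point. The AppMax estimate for $s(y)$ is then at most $p/4$, whereas its maximum error is at least $q/4$. The claim follows from (4). □

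## 6 Conclusion

We studied how well a rounding of $N$ output weights can be chosen when its maximum error can be evaluated exactly. An NP oracle gives the ratio $\sqrt{2N}$ at every depth. The ratio $N^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard already for two layers. Unless the polynomial hierarchy collapses, no polynomial-time selection procedure can therefore achieve a better worst-case exponent, even if AppMax is replaced by an exact verifier.

These are worst-case results, and they do not predict the behavior of trained networks. Our two-layer reduction uses long hidden weights both to compress the tests and to tie the rounding choices together. We obtained the same gap with logarithmic bit length only for three layers, and the two-layer case with short weights remains open. Another open problem is the best ratio achievable with an NP oracle when the hidden weights of a two-layer NN may also be rounded.

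## References

1. Adolfi, F., Vilas, M.G., Wareham, T.: The computational complexity of circuit discovery for inner interpretability. In: Proc. ICLR 2025 (2025)
2. Alsmann, E., Lange, M., Sälzer, M.: The complexity of verifying feedforward neural networks in quantised settings. arXiv:2605.29537 (2026)
3. Debbas, R., Goubault, E., Putot, S.: Zonotopic analysis of quantization error in neural networks. arXiv:2611.24648 (2026)
4. Dvir, Z., Lovett, S.: Subspace evasive sets. In: Proc. STOC 2012 (2012)
5. Feige, U., Reichman, D.: On the hardness of approximating Max-Satisfy. Inf. Process. Lett. **97**, 31–35 (2006)
6. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65 (1987)
7. Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. In: Proc. ICLR 2026 (2026). Extended version: arXiv:2509.22849
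8. Guruswami, V., Ren, X., Tang, S.: Strong inapproximability for a promise rank problem. Preprint (2026)
9. Khot, S., Saket, R.: Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In: Proc. FOCS 2014 (2014)
10. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Can. J. Math. **12**, 363–366 (1960)
11. Krieg, D., Pozharska, K., Ullrich, M., Ullrich, T.: Sampling projections in the uniform norm. arXiv:2401.02220 (2024)
12. Madan, V., Singh, M., Tantipongpipat, U., Xie, W.: Combinatorial algorithms for optimal design. In: Proc. COLT 2019 (2019)
13. Mossel, E., Umans, C.: On the complexity of approximating the VC dimension. J. Comput. Syst. Sci. **65**, 660–671 (2002)
14. Myrisiotis, D.: The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074 (2026)
15. Nagel, M., et al.: Up or down? Adaptive rounding for post-training quantization. In: Proc. ICML 2020 (2020)
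16. Sao, P., Miniskar, N., Valero-Lara, P., Teranishi, K., Seal, S.: Product-aware deterministic rounding for quantized matrix multiplication. arXiv:2609.31641 (2026)
17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
18. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
19. Šíma, J., Vidnerová, P.: Weight-rounding error in deep neural networks. In: Proc. ECML PKDD 2025 (2025)
20. Šíma, J., Vidnerová, P.: Cross-entropy loss of approximated deep neural networks. In: Proc. ICONIP 2025 (2025)
21. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**, 1–22 (1976)
22. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: Proc. FOCS 1999 (1999)
23. Wrathall, C.: Complete sets and the polynomial-time hierarchy. Theor. Comput. Sci. **3**, 23–33 (1976)
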